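\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Kalman Conjecture for a Class of Cyclic Feedback Systems with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a negative feedback loop of any number of first-order blocks, with increasing nonlinearities in every block and constant delays in the links. Each block is described by a bound on its incremental gain and an interval for its incremental time constant. When this interval is bounded, the output of the block is assumed proportional to its outflow. We prove that if all linear loops with these data are stable, then every bounded solution of the nonlinear loop converges to the equilibrium. Stability is global and exponential when the slopes are bounded above and away from zero. In particular, the Kalman conjecture holds in every dimension for $\dot x=A\varphi(x)$, where $A$ is the cyclic matrix of the secant criterion and $\varphi$ is diagonal with slopes in compact positive intervals. The exact stability limit is a product of secants, which reduces to $\sec(\pi/n)^n$ when there is no delay and the intervals share a point. We apply it to loops with delays and to pathways with end-product inhibition.
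\end{abstract}

\subsection*{Main Result}

A negative feedback loop of $n\ge3$ blocks $\gamma_j/(\tau_js+1)$ is stable for all time constants $\tau_j>0$ if and only if the {\it secant condition}
\begin{equation}\label{secant}
\gamma_1\cdots\gamma_n<\sec(\pi/n)^n
\end{equation}
holds \cite{TO,Thron}. The same condition gives global stability of nonlinear loops \cite{Son,Arc,AS}. It makes no use of what is known about the time constants, however, and it does not tolerate delays. For linear loops the Nyquist criterion settles both matters. Theorem \ref{main} shows that the linear answer remains exact for a class of loops in which every block is nonlinear. We state it first and derive three corollaries in the sections that follow.

Consider the system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_1(t)&=-f_1(x_1(t))-g_n(x_n(t-h_1)),\\
\dot x_j(t)&=-f_j(x_j(t))+g_{j-1}(x_{j-1}(t-h_j)),\qquad j=2,\dots,n,
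\end{aligned}
\end{equation}
with delays $h_j\ge0$ and total delay $h=h_1+\dots+h_n$. We assume throughout that $n\ge3$ or $h>0$. Given $\gamma_j>0$, $0<\alpha_j<\infty$ and $\alpha_j\le\beta_j\le\infty$, we call the functions $f_j,g_j\in C^1(\mathbb R)$ {\it admissible} if they vanish at zero and satisfy
\begin{gather}
0<g_j'\le\gamma_j\min\{f_j',\,1/\alpha_j\},\qquad f_j'\ge1/\beta_j,\label{slopes}\\
g_j=\gamma_jf_j\quad\text{whenever }\beta_j<\infty.\label{prop}
\end{gather}
The linear functions $f_j(x)=x/\tau_j$ and $g_j(x)=\gamma_jx/\tau_j$, which give the block $\gamma_j/(\tau_js+1)$, are admissible when $\alpha_j\le\tau_j\le\beta_j$.

The least stable linear loop turns out to be one whose time constants are as close as possible to a common value. For $\rho>0$ let $\tau_j^*$ be the point of $[\alpha_j,\beta_j]$ nearest to $\rho$. Define $\omega>0$ and the angles $\theta_j,\vartheta\in(0,\pi/2)$ by
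\begin{equation}\label{phase}
\tan\theta_j=\omega\tau_j^*,\qquad \tan\vartheta=\omega\rho,\qquad \theta_1+\dots+\theta_n+\omega h=\pi .
\end{equation}
We fix $\rho\in(0,\max_j\alpha_j]$ such that
\begin{equation}\label{balance}
\sum_{j=1}^n m_j-\omega h\sin\vartheta=0,\qquad m_j:=\sin\theta_j\sin(\theta_j-\vartheta).
\end{equation}
Such a $\rho$ exists because the left-hand side is continuous, positive for small $\rho$, and nonpositive at $\rho=\max_j\alpha_j$.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The linear loop with blocks $\gamma_j/(\tau_js+1)$ and total delay $h$ is exponentially stable for all finite $\tau_j\in[\alpha_j,\beta_j]$.
\item[(ii)] The gains satisfy
\begin{equation}\label{crit}
\gamma_1\cdots\gamma_n<\Gamma:=\sec\theta_1\cdots\sec\theta_n .
\end{equation}
\item[(iii)] For all admissible $f_j,g_j$, the origin of (\ref{sys}) is asymptotically stable and attracts every bounded solution.
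\end{itemize}
If they hold, and the derivatives of the admissible functions $f_j,g_j$ are bounded above and away from zero, then the origin is globally exponentially stable. \hfill$\Box$
\end{theorem}

We defer the proof to the appendix. The equivalence of (i) and (ii) shows that $\Gamma$ does not depend on which root of (\ref{balance}) is chosen. If $h=0$ and the intervals have a common point, we may take $\rho=\max_j\alpha_j$, and (\ref{crit}) becomes (\ref{secant}). If $h=0$ and they have none, then $\Gamma>\sec(\pi/n)^n$ by strict convexity of $\log\sec$.
\smallskip

The closest earlier results are those of \cite{Son,Arc,AS}. They need only passivity or sector conditions, which are weaker than (\ref{slopes}), but their conclusion is limited to (\ref{secant}). The generalized secant and phase criteria of \cite{Pates,Chen} are proved for linear time-invariant blocks. Another approach combines the Poincar\'e--Bendixson theorem of \cite{MS} with second compound matrices; see, for example, \cite{San}. Bounding the compound matrix entrywise pairs the largest value of $g_j'$ with the smallest value of $f_j'$. This costs nothing when $f_j$ is linear, but for $g_j=\gamma_jf_j$ it inflates the gain by the factor $\sup f_j'/\inf f_j'$.
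\smallskip

Our proof uses the sign-counting theory of \cite{MS,MSe} to show that any two variables of a slow oscillation enclose an area of known sign. This is akin to the counterclockwise property of \cite{Ang}. It turns the slope bounds into quadratic inequalities between blocks that need not be neighbors. We combine these with a quadratic version of the angle argument of \cite{Son}, measuring all phases from one suitably chosen slow block. The proof does not construct a Lyapunov function. It uses (\ref{prop}) only for the blocks with $\beta_j<\rho$, and we do not know whether (\ref{prop}) can be dropped for those.

\subsection*{The Kalman Conjecture}

Kalman \cite{Kal} conjectured that a system with a slope-restricted nonlinearity is globally stable if it is stable for every constant slope in the allowed range. This is false from order four on, even with a single nonlinearity \cite{Bar,BL}. It also fails for systems $\dot x=A\varphi(x)$ with a general matrix $A$. These include the Lotka--Volterra equations, for which stability under all positive diagonal scalings implies global stability with three species but allows periodic orbits with four; see \cite{WS} and the counterexample cited there. For the matrix whose diagonal stability is characterized in \cite{Arc},
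\begin{equation}\label{A}
A=\begin{bmatrix}-1&0&\cdots&0&-\gamma_n\\ \gamma_1&-1&&&0\\ 0&\gamma_2&-1&&\vdots\\ \vdots&&\ddots&\ddots&0\\ 0&\cdots&0&\gamma_{n-1}&-1\end{bmatrix},\qquad\gamma_j>0,\quad n\ge3,
\end{equation}
the conjecture is true with $n$ independent nonlinearities, whether or not $A$ is diagonally stable:

\begin{corollary}\label{kalman}
Consider $\dot x=A\varphi(x)$, where $A$ is as in (\ref{A}), $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^T$, $\varphi_j\in C^1(\mathbb R)$ and $\varphi_j(0)=0$.
\begin{itemize}
\item[(a)] Let $0<a_j\le b_j<\infty$. The origin is globally exponentially stable for all $\varphi$ with $a_j\le\varphi_j'\le b_j$ if and only if $A\,{\rm diag}\{k_1,\dots,k_n\}$ is Hurwitz for all $k_j\in[a_j,b_j]$.
\item[(b)] If $\varphi_j'>0$ for all $j$ and the Jacobian is Hurwitz at every point, then every bounded solution converges to the origin. \hfill$\Box$
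\end{itemize}
\end{corollary}

\noindent{\bf Proof:} For (a), apply Theorem \ref{main} with $f_j=\varphi_j$, $g_j=\gamma_j\varphi_j$, $\alpha_j=1/b_j$ and $\beta_j=1/a_j$. For (b), take a cube containing the solution and the origin, and continue each $\varphi_j$ outside it along its tangent lines. The Jacobians on the cube form a family as in (a). \hfill$\Box$
\medskip

To see how much is gained over (\ref{secant}), let $n=3$ and $h=0$. Suppose that the time constant is at least $100$ in the first block and at most $1$ in the third, and that the interval of the second contains $10$. Then (\ref{balance}) holds with $\rho=10$ and $\omega^2=0.111$. The exact limit is $\Gamma=122.21$, whereas (\ref{secant}) gives $8$.
\smallskip

Part (b) does not extend to arbitrary increasing $f_j$ and $g_j$. Take $n=3$, $h=0$, let $f_1,f_2,g_1,g_2$ be the identity, and put
$$
f_3(x)=2x+\sin x,\qquad g_3(x)=\tfrac{37}{2}x+12\sin x+\tfrac12\sin2x .
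$$
The Jacobian has characteristic polynomial $(s+1)^2(s+f_3')+g_3'$. It is Hurwitz everywhere, because $0<g_3'=2(1+f_3')^2-\frac12$. Yet the system is a bounded perturbation of the linear system with characteristic polynomial $(s+1)^2(s+2)+\frac{37}{2}$, which has roots in the open right half-plane. It therefore has unbounded solutions. This explains why (i) combines the largest gain with every allowed time constant.

\subsection*{A Secant Condition with Delays}

When all $\beta_j$ are infinite, (\ref{prop}) is void and the degradation terms may saturate. Bounds on the production slopes then determine how much delay the loop tolerates. The formula is simplest for equal $\alpha_j$:

\begin{corollary}\label{delay}
Let $f_j,g_j\in C^1(\mathbb R)$ vanish at zero and satisfy $0<g_j'\le\gamma_jf_j'$ and $g_j'\le\gamma_j/\alpha$ for some $\alpha>0$. Let $\theta\in(0,\pi/2)$ solve
$$
n\theta+\frac h\alpha\tan\theta=\pi .
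$$
If $\gamma_1\cdots\gamma_n<\sec(\theta)^n$, then the origin of (\ref{sys}) is asymptotically stable and attracts every bounded solution. Otherwise some linear loop in this class is not asymptotically stable. \hfill$\Box$
\end{corollary}

\noindent{\bf Proof:} Take $\alpha_j=\alpha$ and $\beta_j=\infty$. Since $\rho\le\alpha$, we have $\tau_j^*=\alpha$ and $\theta_j=\theta$. \hfill$\Box$

\subsection*{End-Product Inhibition}

Condition (\ref{prop}) holds whenever the outflow of one species is the inflow of the next. It is thus automatic for the intermediate steps of the pathway
\begin{equation}\label{path}
\dot\xi_1=r_0(\xi_n(t-h))-r_1(\xi_1),\qquad \dot\xi_j=r_{j-1}(\xi_{j-1})-r_j(\xi_j),\quad j=2,\dots,n .
\end{equation}
Here the rates are $C^1$ on $[0,\infty)$, with $r_0>0$ and $r_0'<0$, and with $r_j(0)=0$ and $r_j'>0$ for $j\ge1$.

\begin{corollary}\label{pathway}
Suppose there are $K_j>0$ with $r_j(K_j)>r_0(0)$, $j=1,\dots,n$, such that
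$$
\frac1{\beta_j}\le r_j'\le\frac1{\alpha_j}\ \text{ on }[0,K_j],\ j<n,\qquad
|r_0'|\le\gamma\min\Big\{r_n',\frac1{\alpha_n}\Big\}\ \text{ on }[0,K_n].
$$
If $\gamma<\Gamma$, where $\Gamma$ is computed with $\beta_n=\infty$, then every solution of (\ref{path}) with nonnegative initial data converges to the unique equilibrium. \hfill$\Box$
\end{corollary}

\noindent{\bf Proof:} The equation $r_0=r_n$ has exactly one root. It determines the equilibrium, which lies in the interior of the box $\prod_j[0,K_j]$. Solutions stay nonnegative, and induction on $j$ gives $\limsup_{t\to\infty}r_j(\xi_j(t))\le r_0(0)$. Hence they eventually remain in the box. Continue the rates outside the box along their tangent lines and move the equilibrium to the origin. Theorem \ref{main} then applies with $\gamma_1=\dots=\gamma_{n-1}=1$ and $\gamma_n=\gamma$. \hfill$\Box$

\subsection*{APPENDIX: Proof of Theorem \ref{main}}

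The linear loops in (i) are admissible, so (iii) implies (i). The frequency response of the loop with time constants $\tau_j^*$ has decreasing modulus and increasing phase lag, and the lag equals $\pi$ at $\omega$. By the Nyquist criterion, this loop is exponentially stable if and only if (\ref{crit}) holds. Thus (i) implies (ii).

From now on assume (ii). It suffices to prove global exponential stability when all slopes lie in some interval $[1/M,M]$. Statement (iii) then follows by continuing the functions along their tangent lines outside a large compact interval. Replacing $x_j(t)$ by $x_j(t+h_2+\dots+h_j)$, we may place the whole delay in the first link.

Define the sets of {\it slow} and {\it fast} blocks by
$$
S=\{j:\tau_j^*>\rho\},\qquad F=\{j:\tau_j^*<\rho\}.
$$
Then $\tau_j^*=\alpha_j$ and $m_j>0$ on $S$, while $\tau_j^*=\beta_j$ and $m_j<0$ on $F$. For the other blocks $m_j=0$. Fix an index $\kappa$ with $\alpha_\kappa$ maximal, so that $\kappa\notin F$.

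Let $\mathcal K$ be the class of systems (\ref{sys}) with Lipschitz functions $f_j,g_j$ that vanish at zero, have slopes in $[1/M,M]$, and satisfy almost everywhere
\begin{equation}\label{class}
\begin{aligned}
&g_j'\le\gamma_jf_j' &&\text{for all }j,\\
&g_j'\le\gamma_j/\tau_j^* &&\text{for }j\in S,\\
&g_j'=\gamma_jf_j'\ge\gamma_j/\tau_j^* &&\text{for }j\in F.
\end{aligned}
\end{equation}
This class contains the given system. It is compact under locally uniform convergence and invariant under rescaling of the state by a positive constant. It grows when $M$ or $\gamma_\kappa$ is increased.

After two preliminary lemmas, we exclude slow periodic oscillations in $\mathcal K$ (Lemma \ref{noper}). We then show that any nonzero solution bounded in the past would produce such an oscillation (Lemma \ref{ancient}).

\medskip\noindent{\bf Sign changes.}
The difference $d$ of two solutions of a system in $\mathcal K$ satisfies
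\begin{equation}\label{lin}
\dot d_j=-a_j(t)d_j+b_j(t)d_{j-1},\quad j=1,\dots,n,\qquad d_0(t)=-d_n(t-h),
\end{equation}
with measurable coefficients in $[1/M,M]$. We label the points of the loop by $P=\{1,\dots,n\}\cup[n,n+h]$ and put $L=n+h$. For any $n$-tuple of signals we extend the subscripts to $P+L\mathbb Z$ by
\begin{equation}\label{ext}
d_{n+\sigma}(t)=d_n(t-\sigma)\quad(0\le\sigma\le h),\qquad d_{p+L}=-d_p .
\end{equation}
This agrees with the definition of $d_0$. The points of $\{1,\dots,n\}+L\mathbb Z$ are called {\it block indices}. The index immediately preceding a block index $p$ is $p-1$.

We write $d\in\mathcal C$ at time $t$ if the {\it profile} $p\mapsto d_p(t)$ changes sign at most once on $P$. Equivalently, there are no indices $p_1<p_2<p_3<p_1+L$ at which it has strictly alternating signs. This property is preserved under limits. An {\it entire} solution is one defined for all real $t$.

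\begin{lemma}\label{cone}
Let $d$ solve (\ref{lin}).
\begin{itemize}
\item[(a)] If $d\in\mathcal C$ at time $t_0$, then $d\in\mathcal C$ at all later times.
\item[(b)] If, in addition, the profile at $t_0$ is nonzero, then $(d_{j-1}(t),d_j(t))\ne(0,0)$ for $j=1,\dots,n$ and $t\ge t_0+4h+1$.
\item[(c)] Let $d$ be entire, nonzero, and in $\mathcal C$ at all times. If solutions $d^k$ of equations of the form (\ref{lin}) converge to $d$ uniformly on $[t_0-2h-1,t_0]$, then $d^k\in\mathcal C$ at time $t_0$ for large $k$. \hfill$\Box$
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} For $h>0$, parts (a) and (b) follow from the properties of the discrete Lyapunov function in \cite[Section 2]{MSe}. This function is the number of sign changes of a nonzero profile, rounded up to an odd integer. It is nonincreasing. If it is finite and constant over four delay intervals, then no two consecutive components vanish at the final time. Note that a nonzero profile cannot become zero, since $d_{n-1},\dots,d_0$ vanish on any interval of the solution on which $d_n$ does.

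For $h=0$, part (a) is in \cite{MS} for continuous coefficients, and follows in general by approximation. If (b) failed at $t$, there would be a $p$ with $d_p(t)\neq0=d_{p+1}(t)=d_{p+2}(t)$. By (\ref{lin}), these three components alternate in sign just before $t$, contrary to (a).

For (c), part (b) shows that near a zero of $d_j$ the derivative $\dot d_j$ has the sign of $d_{j-1}\neq0$. The zeros are thus isolated, and we can choose $t\in(t_0-1,t_0)$ at which none of $d_0,\dots,d_n$ vanishes. Near each zero of $d_n$ in $(t-h,t)$, the function $d_n^k$ is also strictly monotone for large $k$. Hence the profiles of $d^k$ and $d$ at time $t$ have the same number of sign changes, and (a) applies. \hfill$\Box$
\medskip

Write $\Delta_sx(t)=x(t+s)-x(t)$. We call an entire solution $x$ {\it ordered} if $\Delta_sx\in\mathcal C$ at all times, for every $s$. For periodic signals, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the inner product and norm of $L_2$ over one period.

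\begin{lemma}\label{area}
Let $x$ be an ordered periodic solution of a system in $\mathcal K$, let $i\in\{1,\dots,n\}$, and let $p$ be an index with $i<p<i+L$. Then, for all nondecreasing Lipschitz functions $\phi$ and $\psi$,
$$
\Big\langle \frac d{dt}\phi(x_i),\ \psi(x_p)\Big\rangle\le0 .
$$
\hfill$\Box$
\end{lemma}

\noindent{\bf Proof:} Almost every $c$ is a regular value of the $C^1$ function $x_i$. In one period such a level is crossed finitely often, as many times upward as downward. By a change of variables the inner product equals
$$
\int\phi'(c)\Big[\sum_{\rm upward}\psi(x_p(t))-\sum_{\rm downward}\psi(x_p(t))\Big]dc ,
$$
where the sums run over the crossings of level $c$. It is therefore enough to show that $x_p(t_2)\ge x_p(t_1)$ whenever $t_1$ is an upward and $t_2$ a downward crossing of the same level.

Let $d=\Delta_{t_2-t_1}x$. Then $d_i(t_1)=0$ and $\dot d_i(t_1)<0$, so $d_{i-1}(t_1)<0$. Just before $t_1$ we thus have $d_{i-1}<0<d_i$ and $d_{i-1+L}>0$. Since $d\in\mathcal C$, this forces $d_p\ge0$ for $i<p\le i-1+L$. Letting $t\uparrow t_1$ completes the proof. \hfill$\Box$

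\medskip\noindent{\bf The main inequality.}

\begin{lemma}\label{noper}
Under (\ref{crit}), every ordered periodic solution of a system in $\mathcal K$ is zero. \hfill$\Box$
\end{lemma}

\noindent{\bf Proof:} {\it Step 1: Normalization.} Increase $\gamma_\kappa$ until $\gamma_1\cdots\gamma_n=\Gamma$. Then (\ref{class}) still holds, and $\gamma_\kappa f_\kappa-g_\kappa$ is strictly increasing. Define $c_n=1$ and $c_{j-1}=c_j\gamma_j\cos\theta_j$, so that $c_0=1$. Put
$$
u_j=c_jg_j(x_j),\quad e_j=c_j\big(\gamma_jf_j(x_j)-g_j(x_j)\big),\quad X_j=\frac{c_j\gamma_j}{\tau_j^*}\,x_j,\quad v_j=\frac{\dot X_j}{\omega}.
$$
Extend $u$ by (\ref{ext}). Extend $e,X,v$ to all block indices by reversing the sign under $p\mapsto p+L$, and extend $\theta_j$, $m_j$, $S$ and $F$ periodically. For $n<p<n+h$ put $X_p=u_p$ and $v_p=\dot u_p/\omega$, so that $\ip{v_p}{u_p}=0$.

At each block index, the system equation and periodicity give
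\begin{equation}\label{block}
u_{p-1}=\cos\theta_p\,(u_p+e_p)+\sin\theta_p\,v_p,\qquad \ip{v_p}{u_p}=\ip{v_p}{e_p}=0 .
\end{equation}
Also $\ip{e_p}{u_p}\ge0$, because both signals have the sign of $x_p$ or vanish. It follows that
\begin{equation}\label{nu}
\nu_p:=\frac{\|u_{p-1}\|^2-\|u_p\|^2}{\sin^2\theta_p}\ \ge\ \|v_p\|^2-\|u_p\|^2 ,
\end{equation}
with equality for $p\in F$, where $e_p=0$.

Choose a slow block $i\in\{1,\dots,n\}$ for which $\nu_i$ is smallest. If there is no slow block, then (\ref{balance}) shows that $F$ is empty and $h=0$. In that case we take any $i$ and omit Step 3.

\smallskip
{\it Step 2: A telescoping quantity.} For $i\le p\le i+L$ let $\eta_p$ be the phase accumulated from $i$ to $p$. That is, $\eta_i=0$, $\eta_p-\eta_{p-1}=\theta_p$ at block indices, and $\eta_{n+\sigma}=\eta_n+\omega\sigma$. By (\ref{phase}), $\eta_{i+L}=\pi$. Define $G_i=G_{i+L}=0$ and
$$
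G_p=\frac{\cos\eta_p\,(\|u_i\|^2+\|u_p\|^2)-2\ip{u_i}{u_p}}{\sin\eta_p},\qquad i<p<i+L .
$$
The quantity
$$
E_p=\cos\vartheta\,\|u_p\|^2+\sin\vartheta\,G_p
$$
satisfies $E_i=E_{i+L}$. At a block index $p\in(i,i+L]$ we have
\begin{equation}\label{tri}
G_p-G_{p-1}=\frac{\cos\theta_p\,(\|u_{p-1}\|^2+\|u_p\|^2)-2\ip{u_{p-1}}{u_p}}{\sin\theta_p}-R_p .
\end{equation}
Here $R_p=0$ if $p-1=i$ or $p=i+L$. In all other cases, expanding the square shows that
\begin{equation}\label{R}
R_p=\frac{\|\sin\eta_p\,u_{p-1}-\sin\theta_p\,u_i-\sin\eta_{p-1}\,u_p\|^2}{\sin\theta_p\,\sin\eta_{p-1}\,\sin\eta_p}\ \ge0 .
\end{equation}
By (\ref{block}), the fraction in (\ref{tri}) equals $\cot\theta_p\,(\|u_{p-1}\|^2-\|u_p\|^2-2\ip{e_p}{u_p})$. Hence
\begin{equation}\label{drop}
E_{p-1}-E_p=m_p\nu_p+2\sin\vartheta\cot\theta_p\,\ip{e_p}{u_p}+\sin\vartheta\,R_p .
\end{equation}

\smallskip
{\it Step 3: The fast blocks and the delay.} Let $p\in(i,i+L)$ be a fast block index or a point of $(n,n+h)$. By (\ref{class}), $X_i-u_i$ is a nondecreasing function of $x_i$, while $u_p$ and $u_p-X_p$ are nondecreasing functions of $x_p$. Integrating by parts and using Lemma \ref{area} twice, we obtain
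\begin{equation}\label{pair}
\omega\ip{u_i}{v_p}=-\ip{\dot u_i}{X_p}\le-\ip{\dot u_i}{u_p}\le-\ip{\dot X_i}{u_p}=-\omega\ip{v_i}{u_p}.
\end{equation}
Put
$$
z=\frac{u_i-\cos\eta_p\,u_p}{\sin\eta_p},\qquad w=\frac{u_p-\cos\eta_p\,u_i}{\sin\eta_p}.
$$
Then $\|u_p\|^2+\|z\|^2=\|u_i\|^2+\|w\|^2$. Since $\ip{v_p}{u_p}=\ip{v_i}{u_i}=0$, inequality (\ref{pair}) reads $\ip{v_p}{z}\le-\ip{v_i}{w}$. Together with (\ref{nu}), this gives
\begin{equation}\label{Q}
\begin{aligned}
Q_p:=\|u_p\|^2+\|z\|^2-2\ip{v_p}{z}&\ge\|u_i\|^2+\|w\|^2+2\ip{v_i}{w}\\
&\ge\|u_i\|^2-\|v_i\|^2\ \ge\ -\nu_i .
\end{aligned}
\end{equation}

Suppose first that $p\in F$. We claim that
\begin{equation}\label{claim}
\sin\vartheta\,R_p\ge|m_p|\,\|v_p-z\|^2 .
\end{equation}
If $p-1=i$, then $v_p=z$ by (\ref{block}). Otherwise (\ref{block}) and (\ref{R}) give
$$
R_p=\frac{\sin\theta_p\sin\eta_p}{\sin\eta_{p-1}}\,\|v_p-z\|^2 ,
$$
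and (\ref{claim}) follows from
$$
\sin\vartheta\sin\eta_p-\sin(\vartheta-\theta_p)\sin\eta_{p-1}=\sin\theta_p\sin(\eta_{p-1}+\vartheta)>0 .
$$
The last inequality holds because $\eta_{p-1}<\pi-\theta_i$ and, block $i$ being slow, $\vartheta<\theta_i$. Substituting (\ref{claim}) into (\ref{drop}) and using (\ref{Q}), we get
\begin{equation}\label{fast}
E_{p-1}-E_p\ge|m_p|\big(\|u_p\|^2-\|v_p\|^2+\|v_p-z\|^2\big)=|m_p|Q_p\ge m_p\nu_i .
\end{equation}

Along the delay, $\|u_p\|$ is constant and $\partial u_p/\partial\eta_p=-v_p$. Differentiating $G_p$ gives $dG_p/d\eta_p=-Q_p\le\nu_i$. Moreover, $G_p$ is continuous on $[n,n+h]$. This is true even if $i=n$, because $u_n$ is Lipschitz in time and so $G_p=O(\eta_p)$ as $p\downarrow n$. Therefore
\begin{equation}\label{del}
E_n-E_{n+h}\ge-\omega h\sin\vartheta\ \nu_i .
\end{equation}

\smallskip
{\it Step 4: Summation.} Add (\ref{fast}) for the fast blocks, (\ref{del}) for the delay, and (\ref{drop}) with $R_p\ge0$ for the remaining blocks. The left-hand sides add up to $E_i-E_{i+L}=0$. Using (\ref{balance}), and summing over one turn of the loop, we obtain
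$$
0\ \ge\ \sum_{j\in S}m_j(\nu_j-\nu_i)+2\sin\vartheta\sum_{j\notin F}\cot\theta_j\,\ip{e_j}{u_j}.
$$
All terms on the right are nonnegative, those in the first sum by the choice of $i$. Hence $\ip{e_\kappa}{u_\kappa}=0$, which means that $x_\kappa\equiv0$. Following the equations backward around the loop, we conclude that $x\equiv0$. \hfill$\Box$

\medskip\noindent{\bf From periodic solutions to all solutions.}

\begin{lemma}\label{ancient}
Under (\ref{crit}), no system in $\mathcal K$ has a nonzero entire solution that is bounded on $(-\infty,0]$. \hfill$\Box$
\end{lemma}

\noindent{\bf Proof:} Suppose $q$ is such a solution. We construct a nonzero ordered periodic solution, contrary to Lemma \ref{noper}. Write $\Pi x=(x_{n-1},x_n)$.

\smallskip
{\it Step 1: A bounded solution whose short differences lie in $\mathcal C$.} Increasing $\gamma_\kappa$ and $M$, we may assume that $\gamma_1\cdots\gamma_n$ is below $\Gamma$ but as close to it as we wish, and that the linear loop with time constants $\tau_j^*$ belongs to $\mathcal K$. This loop is exponentially stable. Its characteristic equation is
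$$
e^{\lambda h}\prod_j(1+\tau_j^*\lambda)=-\gamma_1\cdots\gamma_n .
$$
At gain $\Gamma$ the root ${\rm i}\omega$ is simple, since the logarithmic derivative of the left-hand side has positive real part there. So there is a root $\lambda$ near ${\rm i}\omega$, and by continuity $\sum_j\arg(1+\tau_j^*\lambda)+h\,{\rm Im}\,\lambda=\pi$.

Let $be^{\lambda t}$ be the corresponding complex solution. The argument of its profile decreases strictly with the index, by a total of $\pi$ in one turn of the loop. Hence the real solutions
$$
z^\zeta(t)={\rm Re}(\zeta be^{\lambda t}),\qquad\zeta\in\mathbb C\setminus\{0\},
$$
are in $\mathcal C$ at all times. For fixed $t$, the point $\Pi z^\zeta(t)$ winds once around the origin as $\zeta$ traverses the unit circle. Choose $s_0>0$ such that $e^{\lambda s}\ne1$ for $0<s\le s_0$. Then $\Delta_sz^\zeta/s=z^{\zeta'}$, where $\zeta'=\zeta(e^{\lambda s}-1)/s$ stays in a compact subset of $\mathbb C\setminus\{0\}$ for $|\zeta|=1$ and $0<s\le s_0$.

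Take a compact interval containing zero and the values of all $q_j$ on $(-\infty,0]$. Outside it, continue $f_j$ and $g_j$ with slopes $1/\tau_j^*$ and $\gamma_j/\tau_j^*$. The new system belongs to $\mathcal K$ and is a bounded perturbation of the stable linear loop. Continuing $q$ from $t=0$ by the new system makes it a bounded entire solution. After a time shift, $q_n(0)\ne0$.

For $|\zeta|=1$ and $N>0$, let $x^\zeta$ be the solution with the same initial data at $t=0$ as $Nz^\zeta$. The difference $x^\zeta-Nz^\zeta$ and its derivative are bounded on $[0,\infty)$, uniformly in $\zeta$ and $N$. Consequently, as $N\to\infty$,
$$
\frac{x^\zeta-q(\cdot-\ell)}{N}-z^\zeta\to0,\qquad \frac{\Delta_sx^\zeta}{Ns}-\frac{\Delta_sz^\zeta}{s}\to0,
$$
uniformly in $t\ge0$, $\zeta$, $\ell\in\mathbb R$ and $s\in(0,s_0]$. By Lemma \ref{cone}(a),(c) and compactness, we can fix $N$ so large that $x^\zeta-q(\cdot-\ell)$ and $\Delta_sx^\zeta$ are in $\mathcal C$ for $t\ge2h+1$, for all these $\zeta,\ell,s$. We can also ensure that at $t=6h+2$ the closed curve
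$$
\zeta\mapsto\Pi x^\zeta(t)-\Pi q(t-\ell)
$$
winds once around the origin, for every $\ell$.

By Lemma \ref{cone}(b) this curve avoids the origin at all later times, so its winding number persists. In particular it always meets the first coordinate axis. Thus for each $\ell\ge6h+2$ there is a $\zeta$ with $x_n^\zeta(\ell)=q_n(0)$. A subsequence of the shifts $x^\zeta(\cdot+\ell)$ converges, as $\ell\to\infty$, to a nonzero bounded entire solution $\bar x$. It satisfies $\Delta_s\bar x\in\mathcal C$ at all times for $0\le s\le s_0$.

\smallskip
{\it Step 2: The solution $\bar x$ is ordered.} Let $\mathcal F$ be the set of entire solutions $x$, of all systems in $\mathcal K$, such that
$$
|x(0)|=1,\qquad |x(t)|\le2\ \text{ for }t\le0,\qquad \Delta_sx\in\mathcal C\ \text{ at all times for }0\le s\le s_0 .
$$
By the Arzel\`a--Ascoli theorem and Gronwall's inequality, $\mathcal F$ is compact under locally uniform convergence. It contains a shifted and rescaled copy of $\bar x$. Let $s_*\ge s_0$ be the supremum of the numbers $\bar s$ such that $\Delta_sx\in\mathcal C$ at all times, for all $s\in[0,\bar s]$ and all $x\in\mathcal F$.

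Suppose $s_*<\infty$. Then there are $s_k\to s_*$ and $x^k\in\mathcal F$ with $\Delta_{s_k}x^k\notin\mathcal C$ at some time. By Lemma \ref{cone}(a), the same holds on a half-line $(-\infty,t_k]$ with $t_k\le0$. Choose a time in this half-line at which $|x^k|$ is at least half of its supremum there. Shifting that time to zero and rescaling, we may assume that $x^k\in\mathcal F$ and $\Delta_{s_k}x^k\notin\mathcal C$ at time zero.

Let $x\in\mathcal F$ be the limit of a subsequence. Since $\mathcal C$ is closed, $\Delta_{s_*}x\in\mathcal C$ at all times. Lemma \ref{cone}(c) then forces $\Delta_{s_*}x\equiv0$. So $x$ has period $s_*$, and it is ordered and nonzero. This contradicts Lemma \ref{noper}. Hence $s_*=\infty$, and $\bar x$ is ordered.

\smallskip
{\it Step 3: A planar argument.} Let $\mathcal H$ be the closure of the set of time shifts of $\bar x$. It is a compact set of ordered solutions. Let $x\in\mathcal H$ be nonzero. By Lemma \ref{noper} it is not periodic, so Lemma \ref{cone}(b), applied to $\Delta_sx$, shows that the plane curve $t\mapsto\Pi x(t)$ is injective.

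The function $x_n$ changes sign on every half-line $(-\infty,t_0]$. Indeed, if $x_n\ge0$ there, then $\dot x_1\le-f_1(x_1)$, and boundedness gives $x_1\le0$. In the same way $x_2,\dots,x_n\le0$, so that $x_n$, and then $x$, vanishes identically. The case $x_n\le0$ is symmetric.

The curve visits the origin at most once, and at all other zeros of $x_n$ the derivative $\dot x_n$ has the sign of $x_{n-1}\ne0$. We can therefore choose consecutive times $t_1<t_2$, before any visit to the origin, at which the curve meets the ray $\{x_{n-1}>0,\ x_n=0\}$. The arc $\Pi x([t_1,t_2])$ and the segment joining its ends form a Jordan curve that avoids the origin. The curve $\Pi x$ cannot meet the arc again, and it can cross the segment only upward. Hence its parts with $t<t_1$ and $t>t_2$ lie in different components of the complement of the Jordan curve.

This has two consequences. First, $x$ is not a limit of shifts $x(\cdot+\ell)$ with $\ell\to\infty$. Second, at least one of the two limit sets of $x$, as $\ell\to\infty$ or as $\ell\to-\infty$, does not contain the zero solution. Take a minimal compact shift-invariant subset of that limit set. Each of its elements is a nonzero member of $\mathcal H$ and a limit of its own forward shifts. This contradicts the first consequence. \hfill$\Box$

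\medskip\noindent{\bf Completion of the proof.}
There is a $T>h$ such that every solution on $[0,\infty)$ of every system in $\mathcal K$ satisfies
\begin{equation}\label{half}
|x(t)|\le\frac12\max_{t-T\le t'\le t}|x(t')|,\qquad t\ge T .
\end{equation}
Otherwise we could take counterexamples with $T\to\infty$, shift $t$ to zero, and rescale the maximum to one. By compactness of $\mathcal K$, a subsequence would converge to a solution that is bounded on $(-\infty,0]$ and has $|x(0)|\ge\frac12$. Lemma \ref{ancient} excludes this.

Let $\mu_k$ be the maximum of $|x|$ on $[kT,(k+1)T]$. By (\ref{half}), $\mu_k\le\frac12\max\{\mu_{k-1},\mu_k\}$ for $k\ge1$, and so $\mu_k\le\frac12\mu_{k-1}$. Gronwall's inequality bounds $\mu_0$ by a constant multiple of the norm of the initial data. The origin is therefore globally exponentially stable, with constants that are uniform over $\mathcal K$. \hfill$\Box$

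\end{document}
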